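# A SHORT PROOF OF THE MINIMAX RATE FOR PESSIMISTIC NONPARAMETRIC POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns a theorem of Anonymous (n.d.) on offline nonparametric contextual bandits. The theorem says that a pessimistic nearest-neighbor rule attains the minimax suboptimality, up to logarithms, when only the optimal action is covered, the coverage level is unknown, and the data may be collected adaptively. We give a short proof for the same algorithm, with the same tuning and the same logarithmic factor. The proof works at a single test point. Among the nearby rounds in which the behavior policy acted optimally, the most frequent arm is both well sampled and nearly optimal. Pessimism then bounds the loss at that point, and one use of the margin condition gives the rate. No partition of the context space is needed, and the only concentration result quoted is Hoeffding's lemma. The guarantee for the binning algorithm follows from the same argument.

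## 1 INTRODUCTION

In offline policy learning, a learner must choose an action for every context using only a log of past decisions. Some actions may be almost absent from the log. The pessimism principle handles this by ranking actions according to lower confidence bounds on their rewards.

Anonymous (n.d.), called *the source paper* below, determined what this principle achieves for $\beta$-Hölder rewards on $[0,1]^d$ under a margin condition with exponent $\alpha$. Suppose the log has $N$ rounds and, at every context, the optimal action has average propensity at least $1/C^\star$. Then the minimax suboptimality is, up to logarithms,

$$(N/C^\star)^{-\gamma},\qquad \gamma:=\frac{\beta(1+\alpha)}{2\beta+d}.$$

The main theorem of that paper states that a nearest-neighbor rule, KNN-LCB, attains this rate without knowing $C^\star$. A companion theorem treats a binning rule, BIN-LCB, which is tuned using $C^\star$.

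The original analysis of both rules lays a grid on the context space and sorts the cells into three types by their reward gaps. Each type has its own argument and its own use of the margin condition. The two upper bounds take ten lemmas, seven of which enter the main theorem. They also use Freedman's inequality and a self-normalized deviation bound of Reeve et al. (2018).

### 1.1 Main contributions

We prove both upper bounds from two short lemmas. Two changes account for the simplification.

First, we bound the loss at a fixed point before using the margin condition. A loss of at most $\varepsilon$ is automatically zero wherever the gap exceeds $\varepsilon$. This removes the grid, the three types of cells, and the counting of cells.

Second, we find the comparison arm in the data. The source paper selects a well-covered arm in each cell from the propensities and then controls its count. We count the nearby rounds with $A_i=\pi^\star(X_i)$, which is the event that the coverage condition describes, and select an arm afterwards. Ties, changes of the optimal arm, and history-dependent propensities then need no separate treatment.

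The proof also uses fewer hypotheses. It needs no upper bound on the context density, and the sample-size condition weakens to $N\ge\max\{2,C^\star\}$. The algorithms and rates are those of the source paper, and our contribution is the proof. For completeness, the appendix proves the matching lower bound by the standard method.

### 1.2 Related work

**Nonparametric contextual bandits.** The cell-by-cell analysis comes from the online setting (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Reeve et al. (2018), following Kpotufe (2011), choose the number of neighbors by minimizing an uncertainty value. They bound this minimum by trying a neighborhood that captures a small set, and we do the same.

**Offline policy learning.** The pessimism inequality (4) below is standard (Jin et al., 2021; Rashidinejad et al., 2021). Jin et al. (2022) study optimal-action coverage with adaptive data for policy classes of finite Natarajan dimension. The closest work is the source paper, whose proof is the only earlier one we know for these theorems. We keep two of its ideas: a pigeonhole argument over locally optimal arms (its Lemma 5.2), and conditioning on all contexts to control the reward noise (its Lemma B.6).

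**Fast rates from pointwise bounds.** Our last step is the margin argument of Audibert & Tsybakov (2007, inequality (1.8)). Versions appear in multiclass classification (Xue & Kpotufe, 2018) and in offline reinforcement learning (Hu et al., 2021). Those pointwise arguments start from accurate estimates for every label or action, which partial coverage does not provide. A pointwise bound on the loss is enough, however, and pessimism supplies one.

## 2 Problem setup

Let $\mathcal X=[0,1]^d$ and $K\ge2$. The vectors $(X_i,Y_i^{(1)},\dots,Y_i^{(K)})\in\mathcal X\times[0,1]^K$, $i\in[N]$, are i.i.d. The law $P_X$ of the context has a density that is at least $\underline c>0$, and the mean rewards are $f_a(X_i)=\mathbb E[Y_i^{(a)}\mid X_i]$.

In round $i$, the behavior policy uses independent randomization to draw $A_i\sim\mu_i(\cdot\mid X_i,\mathcal F_{i-1})$, and it records $Y_i=Y_i^{(A_i)}$. Here $\mathcal F_i$ is the $\sigma$-field generated by $(X_j,A_j,Y_j)_{j\le i}$.

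Put $f^\star=\max_af_a$, and fix a measurable optimal policy $\pi^\star(x)\in\arg\max_af_a(x)$. The loss of a learned policy $\pi$ at $x$ is

$$R_\pi(x)=f^\star(x)-f_{\pi(x)}(x)\in[0,1].$$

Its expected suboptimality is $\mathbb E[R_\pi(X)]$, where $X\sim P_X$ is independent of the data.

### 2.1 Assumptions

**Assumption 2.1** (Smoothness). For some $\beta\in(0,1]$ and $L>0$, every arm satisfies $|f_a(x)-f_a(x')|\le L\|x-x'\|_2^\beta$ on $\mathcal X$.

The maximum $f^\star$ inherits this inequality. Let $\Delta(x)$ be the smallest positive number among the gaps $f^\star(x)-f_a(x)$, with $\Delta(x)=0$ if all arms tie. The source paper writes this as $f^{(1)}(x)-f^{(2)}(x)$.

**Assumption 2.2** (Margin). For some $\alpha,C_\alpha>0$, we have $P_X(0<\Delta(X)\le t)\le C_\alpha t^\alpha$ for all $t\in[0,1]$.

Since $\Delta\le1$, the inequality extends to all $t\ge0$.

### 2.2 Relaxed coverage condition

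**Definition 2.3.** The behavior policy has coverage coefficient $C^\star\ge1$ if, almost surely,

$$\frac1N\sum_{i=1}^N\mu_i\big(\pi^\star(x)\mid x,\mathcal F_{i-1}\big)\ge\frac1{C^\star}\qquad\text{for all }x\in\mathcal X.\tag{1}$$

**Remark 2.4.** The source paper omits the history from the notation in this definition. We read the propensities as conditional on the history, which is how the proof of its Lemma 5.4 uses them. If they were averaged over histories, no algorithm could succeed. To see this, take two arms with noiseless rewards, $f_1\equiv1/2$ and either $f_2\equiv0$ or $f_2\equiv1$. Let the behavior policy pick one arm by a fair coin and play it forever. All averaged propensities equal $1/2$, yet every learner has suboptimality at least $1/8$ on one of the two instances.

Let $\mathcal F(\alpha,\beta,C^\star)$ be the class of instances satisfying the conditions of this section, and write $n=N/C^\star$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $K,d,\alpha,\beta,L,C_\alpha,\underline c$, but not on $N$ or $C^\star$.

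## 3 Minimax rates

Both algorithms average rewards over a set of rounds $\Gamma\subseteq[N]$. Let $N_a(\Gamma)$ be the number of $i\in\Gamma$ with $A_i=a$, and let $\hat f_a(\Gamma)$ be the average of $Y_i$ over those rounds. Put

$$b_a(\Gamma)=\sqrt{\frac{2\log(1/\delta)}{N_a(\Gamma)}},\qquad\delta=N^{-5}.$$

If $N_a(\Gamma)=0$, set $\hat f_a(\Gamma)=0$ and $b_a(\Gamma)=\infty$. Ties in maxima and minima may be broken by any measurable rule.

> **Algorithm 1** (BIN-LCB; Anonymous, n.d.). Divide $\mathcal X$ into $M^d$ cubic bins of side $1/M$. Given $x$, let $\Gamma$ be the set of rounds whose context lies in the bin of $x$. Output $\hat\pi(x)\in\arg\max_a\{\hat f_a(\Gamma)-b_a(\Gamma)\}$.

The three theorems below are numbered as in the source paper.

**Theorem 3.1.** *Let $\alpha\beta\le1$ and $N\ge\max\{2,C^\star\}$. With $M\asymp n^{1/(2\beta+d)}$, Algorithm 1 satisfies*

$$\sup_{\mathcal F(\alpha,\beta,C^\star)}\mathbb E[R_{\hat\pi}(X)]\lesssim(\log N)^{(1+\alpha)/2}\,(N/C^\star)^{-\gamma}.$$

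The proof is in Section 5.2.

The power of $N/C^\star$ cannot be improved. In the next statement we specify a margin constant and require $C^\star\le N$. The source paper leaves both implicit.

**Theorem 3.2.** *Let $\alpha\beta\le1$, $2\le C^\star\le N$ and $C_\alpha\ge4d\kappa^{-\alpha}$, where $\kappa=\min\{L/2,1/4\}$. Every learned policy $\pi$ satisfies*

$$\sup_{\mathcal F(\alpha,\beta,C^\star)}\mathbb E[R_\pi(X)]\gtrsim(N/C^\star)^{-\gamma}.$$

The proof is in Appendix A.

## 4 Adaptivity to the coverage coefficient

The second algorithm chooses its neighborhoods from the data and does not use $C^\star$. Given $x$, let $\Gamma_k$ index the $k$ contexts nearest to $x$, and let $r_k=\max_{i\in\Gamma_k}\|X_i-x\|_2$. Equal distances have probability zero, and we order them by index.

> **Algorithm 2** (KNN-LCB; Anonymous, n.d.). For each arm $a$, let $k(a)$ minimize $U_k^a=b_a(\Gamma_k)+r_k^\beta\log N$ over $k\in[N]$. Output $\tilde\pi(x)\in\arg\max_a\{\hat f_a(\Gamma_{k(a)})-U^a_{k(a)}\}$.

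**Theorem 4.1** (Main theorem). *Let $\alpha\beta\le1$ and $N\ge\max\{2,C^\star\}$. Algorithm 2 satisfies*

$$\sup_{\mathcal F(\alpha,\beta,C^\star)}\mathbb E[R_{\tilde\pi}(X)]\lesssim(\log N)^{1+\alpha}\,(N/C^\star)^{-\gamma}.$$

The proof is in Section 5.1.

For both upper bounds, the source paper assumes $N\ge(20\underline c^{-1}K\log(2N^5))^{(2\beta+d)/\beta}C^\star$. This implies our condition because $\underline c\le1$. The powers of $\log N$ above are the ones contained in its $\widetilde O$ notation.

## 5 Proof of main results

Fix $x\in\mathcal X$ and a nonrandom cube $B\subseteq\mathcal X$ of side $h$ that contains $x$. Put

$$\rho=\sqrt d\,h,\qquad s=\underline c\,nh^d.$$

The first lemma gives confidence intervals at $x$.

**Lemma 5.1.** *Let $\Gamma\subseteq[N]$ be determined by $X_1,\dots,X_N$, and let $r=\max_{i\in\Gamma}\|X_i-x\|_2$, with $r=0$ if $\Gamma$ is empty. With probability at least $1-2KN\delta^4$,*

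$$|\hat f_a(\Gamma)-f_a(x)|\le b_a(\Gamma)+Lr^\beta\qquad\text{for all }a\in[K].$$

The second gives one arm that is both well sampled and nearly optimal.

**Lemma 5.2.** *With probability at least $1-e^{-s/8}$, some arm $a^\star$, which may depend on the data, is played in at least $s/(2K)$ rounds with context in $B$ and satisfies*

$$f^\star(x)-f_{a^\star}(x)\le2L\rho^\beta.\tag{2}$$

Both lemmas are proved in Section 5.3.

### 5.1 Proof of Theorem 4.1

Take $h=n^{-1/(2\beta+d)}\le1$, so that $s=\underline c\,h^{-2\beta}$. Since $\alpha\beta\le1$ gives $\gamma\le1$, we have

$$h^{\beta(1+\alpha)}=n^{-\gamma}\ge1/N.\tag{3}$$

The loss is at most $1$, so by (3) the case $N<e^L$ is absorbed in the constant. Assume from now on that $L\le\log N$.

**Step 1: the loss at one point.** Apply Lemma 5.1 to each of $\Gamma_1,\dots,\Gamma_N$, and apply Lemma 5.2. All the conclusions hold outside an event of probability at most

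$$\eta:=2KN^{-18}+e^{-s/8}.$$

Suppose they hold, and abbreviate $\hat f_a=\hat f_a(\Gamma_{k(a)})$ and $U_a=U^a_{k(a)}$. Then $|\hat f_a-f_a(x)|\le U_a$ for every arm. The selected arm $\tilde a=\tilde\pi(x)$ therefore satisfies

$$f_{\tilde a}(x)\ \ge\ \hat f_{\tilde a}-U_{\tilde a}\ \ge\ \hat f_{a^\star}-U_{a^\star}\ \ge\ f_{a^\star}(x)-2U_{a^\star}.\tag{4}$$

Let $k$ be the number of contexts within distance $\rho$ of $x$. These include all contexts in $B$, so $k\ge1$, $r_k\le\rho$ and $N_{a^\star}(\Gamma_k)\ge s/(2K)$. Hence

$$U_{a^\star}\le U_k^{a^\star}\le\sqrt{\frac{20K\log N}{s}}+\rho^\beta\log N.$$

Together with (2) and (4), this gives

$$R_{\tilde\pi}(x)\le\varepsilon:=2\sqrt{\frac{20K\log N}{s}}+4\rho^\beta\log N\ \lesssim\ h^\beta\log N.$$

Thus $\mathbb P(R_{\tilde\pi}(x)>\varepsilon)\le\eta$ for every $x$, where $\varepsilon$ and $\eta$ depend on neither $x$ nor the data.

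**Step 2: integration.** By the definition of $\Delta$, a positive loss at $x$ implies $0<\Delta(x)\le R_{\tilde\pi}(x)$. So for every dataset,

$$R_{\tilde\pi}(x)\le\varepsilon\,\mathbf 1\{0<\Delta(x)\le\varepsilon\}+\mathbf 1\{R_{\tilde\pi}(x)>\varepsilon\}.$$

Take expectations over the data and then over $x\sim P_X$. Assumption 2.2 yields

$$\mathbb E[R_{\tilde\pi}(X)]\le C_\alpha\varepsilon^{1+\alpha}+\eta.\tag{5}$$

By (3), we have $\varepsilon^{1+\alpha}\lesssim(\log N)^{1+\alpha}n^{-\gamma}$ and $N^{-18}\le n^{-\gamma}$. Finally, $e^{-s/8}\lesssim s^{-(1+\alpha)/2}\asymp n^{-\gamma}$. ∎

### 5.2 Proof of Theorem 3.1

Let $B$ be the bin of $x$, so that $h=1/M\asymp n^{-1/(2\beta+d)}$ and $s\asymp h^{-2\beta}$. With $\Gamma$ as in Algorithm 1, put $\hat f_a=\hat f_a(\Gamma)$ and $U_a=b_a(\Gamma)+L\rho^\beta$. The added term is the same for every arm, so $\hat\pi(x)$ maximizes $\hat f_a-U_a$.

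By the two lemmas, (2) and (4) hold with $\tilde a=\hat\pi(x)$, and $N_{a^\star}(\Gamma)\ge s/(2K)$, outside an event of probability at most $\eta$. They give

$$R_{\hat\pi}(x)\le2\sqrt{\frac{20K\log N}{s}}+4L\rho^\beta\lesssim h^\beta\sqrt{\log N}.$$

Step 2, with this bound as $\varepsilon$, completes the proof. ∎

### 5.3 Proof of helper lemmas

Both proofs use the usual exponential moment bound. Suppose $W_1,\dots,W_N$ are adapted to a filtration $(\mathcal G_i)$ and $\mathbb E[e^{W_i}\mid\mathcal G_{i-1}]\le1$. Successive conditioning gives $\mathbb E[e^{\sum_iW_i}]\le1$, so by Markov's inequality

$$\mathbb P\Big(\sum_iW_i\ge t\Big)\le e^{-t}.\tag{6}$$

We also use Hoeffding's lemma (Hoeffding, 1963): a random variable $Z\in[0,1]$ satisfies $\mathbb E[e^{\lambda(Z-\mathbb EZ)}]\le e^{\lambda^2/8}$ for all real $\lambda$.

#### 5.3.1 Proof of Lemma 5.1

Fix $a$, and put $I_i=\mathbf 1\{i\in\Gamma,A_i=a\}$ and $S=\sum_iI_i(Y_i-f_a(X_i))$. There is nothing to prove when $N_a(\Gamma)=0$. Otherwise, smoothness gives

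$$|\hat f_a(\Gamma)-f_a(x)|\le|S|/N_a(\Gamma)+Lr^\beta.$$

Let $\mathcal G_i$ be generated by all $N$ contexts, by $\mathcal F_i$, and by $A_{i+1}$ if $i<N$. Then $I_i$ is $\mathcal G_{i-1}$-measurable. Everything in $\mathcal G_{i-1}$ is a function of $X_i$, the other rounds' vectors, and the behavior policy's randomization. By independence, $\mathbb E[Y_i\mid\mathcal G_{i-1}]=f_{A_i}(X_i)$. Hoeffding's lemma shows that (6) applies to

$$W_i=I_i\big(\lambda(Y_i-f_a(X_i))-\lambda^2/8\big),\qquad\text{for which}\quad\sum_iW_i=\lambda S-\lambda^2N_a(\Gamma)/8.$$

Fix $m\in[N]$ and put $b=\sqrt{2\log(1/\delta)/m}$. If $N_a(\Gamma)=m$ and $|S|>mb$, then one of the two choices $\lambda=\pm4b$ gives $\sum_iW_i>2mb^2=4\log(1/\delta)$. This event therefore has probability at most $2\delta^4$. A union bound over $m$ and $a$ finishes the proof. ∎

#### 5.3.2 Proof of Lemma 5.2

Put $\xi_i=\mathbf 1\{X_i\in B,\ A_i=\pi^\star(X_i)\}$ and $p_i=\mathbb E[\xi_i\mid\mathcal F_{i-1}]$. Since $X_i$ is independent of $\mathcal F_{i-1}$, condition (1) gives, almost surely,

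$$\sum_ip_i=\int_B\sum_i\mu_i\big(\pi^\star(z)\mid z,\mathcal F_{i-1}\big)\,\mathrm dP_X(z)\ge nP_X(B)\ge s.$$

Moreover, $\mathbb E[e^{-\xi_i}\mid\mathcal F_{i-1}]=1-(1-e^{-1})p_i\le e^{-5p_i/8}$, so (6) applies to $W_i=5p_i/8-\xi_i$. If $\sum_i\xi_i<s/2$, then $\sum_iW_i>s/8$. Hence, with probability at least $1-e^{-s/8}$, at least $s/2$ rounds have $\xi_i=1$.

Let $a^\star$ be the arm played most often in those rounds. It is played in at least $s/(2K)$ of them. In any one of these, $a^\star$ is optimal at $X_i$ and $\|X_i-x\|_2\le\rho$, so

$$f^\star(x)\le f^\star(X_i)+L\rho^\beta=f_{a^\star}(X_i)+L\rho^\beta\le f_{a^\star}(x)+2L\rho^\beta.\qquad∎$$

## 6 Discussion

The proof separates the roles of the assumptions. Coverage and the density bound enter only in Lemma 5.2, and the margin condition enters only in (5). For example, if (1) fails with probability $q$, then $\eta$ increases by $q$, and both upper bounds hold with an extra additive $q$.

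The argument also avoids two steps of the original proof that need further justification. Lemma B.5 of the source paper centers an arm's rewards at the $P_X$-average of $f_a$ over a bin. This need not be their mean when the behavior policy varies inside the bin. Its Lemma 5.4 treats the covered arm as fixed, although that arm can be random when the propensities depend on the history. Here each reward is centered at $f_a(X_i)$, and the arm is selected after concentration has been applied.

We do not address the two questions left open in the source paper: removing the logarithmic factors, and adapting to an unknown $\beta$.

## References

Anonymous. Offline policy learning for nonparametric contextual bandits under relaxed coverage. Manuscript under double-blind review, n.d.

Jean-Yves Audibert and Alexandre B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633, 2007.

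Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Yichun Hu, Nathan Kallus, and Masatoshi Uehara. Fast rates for the regret of offline reinforcement learning. *arXiv:2102.00479*, 2021.

Ying Jin, Zhuoran Yang, and Zhaoran Wang. Is pessimism provably efficient for offline RL? In *International Conference on Machine Learning*, pp. 5084–5096, 2021.

Ying Jin, Zhimei Ren, Zhuoran Yang, and Zhaoran Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. *arXiv:2212.09900*, 2022.

Samory Kpotufe. k-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems*, 24, 2011.

Vianney Perchet and Philippe Rigollet. The multi-armed bandit problem with covariates. *The Annals of Statistics*, 41(2):693–721, 2013.

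Paria Rashidinejad, Banghua Zhu, Cong Ma, Jiantao Jiao, and Stuart Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *Advances in Neural Information Processing Systems*, 34:11702–11716, 2021.

Henry Reeve, Joe Mellor, and Gavin Brown. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. In *Algorithmic Learning Theory*, pp. 725–752, 2018.

Philippe Rigollet and Assaf Zeevi. Nonparametric bandits with covariates. *arXiv:1003.1630*, 2010.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Lirong Xue and Samory Kpotufe. Achieving the time of 1-NN, but the accuracy of k-NN. In *International Conference on Artificial Intelligence and Statistics*, 2018. arXiv:1712.02369.

## A PROOF OF THEOREM 3.2

This is Assouad's method with a family of bumps, as in Audibert & Tsybakov (2007), Rigollet & Zeevi (2010) and the source paper. The upper bounds do not depend on it. We use two standard inequalities (Tsybakov, 2009, Chapter 2): Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and $\mathrm{KL}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

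**Step 1: the instances.** Let $P_X$ be uniform, $M=\lceil n^{1/(2\beta+d)}\rceil$ and $h=1/M$. Choose $m=\lceil M^{d-\alpha\beta}\rceil$ bins $B_1,\dots,B_m$ of the grid of side $h$. Their total volume lies between $h^{\alpha\beta}$ and $2h^{\alpha\beta}$. Let $D(x)$ be the distance from $x$ to the boundary of its bin, and put $g=\kappa D^\beta\le h^\beta/4$.

For $\omega\in\{\pm1\}^m$, let $f_1=1/2+\omega_jg$ on $B_j$ and $f_1=1/2$ elsewhere. All other arms have mean $1/2$, and all rewards are Bernoulli. In each round, the behavior policy plays arm 1 with probability $1/C^\star$ and arm 2 otherwise. These instances lie in $\mathcal F(\alpha,\beta,C^\star)$:

- *Coverage.* We can take $\pi^\star(x)\in\{1,2\}$, so (1) follows from $C^\star\ge2$.
- *Smoothness.* Within a bin, $|D(x)^\beta-D(x')^\beta|\le\|x-x'\|_2^\beta$. For points in different bins, both $D(x)$ and $D(x')$ are at most $\|x-x'\|_2$. So $f_1$ has Hölder constant at most $2\kappa\le L$.
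- *Margin.* We have $\Delta=g$ on the chosen bins and $\Delta=0$ elsewhere. The fraction of a bin where $D\le u$ is at most $\min\{1,2du/h\}\le2d(u/h)^{\alpha\beta}$. Taking $u=(t/\kappa)^{1/\beta}$ gives $P_X(0<\Delta\le t)\le4d\kappa^{-\alpha}t^\alpha$.

**Step 2: testing at one point.** Let $\omega$ and $\omega'$ differ only in coordinate $j$, with $\omega_j=1$. Only rounds with $X_i\in B_j$ and $A_i=1$ contribute to the divergence between the two laws of the data. Therefore

$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le\frac{Nh^d}{C^\star}\cdot\frac{h^{2\beta}/4}{3/16}\le\frac43,\qquad\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\sqrt{2/3}<\frac56.$$

For $x\in B_j$, it follows that

$$\mathbb E_\omega[R_\pi(x)]+\mathbb E_{\omega'}[R_\pi(x)]=g(x)\big(\mathbb P_\omega(\pi(x)\ne1)+\mathbb P_{\omega'}(\pi(x)=1)\big)\ge g(x)/6.$$

So the average of $\mathbb E_\omega[R_\pi(x)]$ over all $\omega$ is at least $g(x)/12$ on every chosen bin. Since $D\ge h/4$ on a fraction $2^{-d}$ of each bin, integrating over $x$ gives

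$$\max_\omega\mathbb E_\omega[R_\pi(X)]\ge h^{\alpha\beta}\,2^{-d}\,\frac{\kappa(h/4)^\beta}{12}\gtrsim n^{-\gamma}.$$

The last step uses $M\le2n^{1/(2\beta+d)}$, which holds because $n\ge1$. ∎
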